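# Barrier operators with regular kernels: exact conditions for convergence and for finite length of trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte and Teboulle proved that three gradient-like systems driven by elliptic barrier operators converge, with the rate $O(1/t)$ in values, when the objective is a smooth convex function on $\mathbb R^n$ that attains its constrained minimum. They left open the convergence of two further systems. Under the same assumptions on the objective, we prove that the trajectories of the continuous gradient projection method, and of their systems with second order homogeneous kernels, have finite length. The same holds for Bregman projections whose kernel is strongly convex with Lipschitz Hessian. We then consider their two Bregman barrier systems on the positive orthant, in dimension $n\ge2$, for a steep scalar kernel $\theta$ with $\theta''$ nonincreasing and $s^2\theta''(s)$ nondecreasing. All trajectories converge for all objectives if and only if $\int_0^1 s\theta''(s)\,ds<\infty$. They all have finite length if and only if $\int_0^1\sqrt{\theta''(s)}\,ds<\infty$. Both conditions remain sufficient on any polyhedron. Each of our finite length results comes with an improved rate for the values.

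**Key words:** Elliptic barrier operators, gradient-like systems, finite length, Bregman distances, Riemannian gradient methods, self-contracted curves, Lyapunov functionals, Ramsey's theorem.

## 1 Introduction

We are concerned with the long time behavior of interior descent dynamics for the problem

$$(\mathcal P)\qquad \min\{f(x):x\in\overline C\},$$

where $C\subset\mathbb R^n$ is open, convex and nonempty. Our standing assumption is

$(\mathcal H)$ $f:\mathbb R^n\to\mathbb R$ is convex and $C^1$, $\nabla f$ is Lipschitz on bounded sets, and $S:=\arg\min_{\overline C}f\neq\emptyset$.

Bolte and Teboulle [7] attached to $(\mathcal P)$ the systems

$$(A\text{-}DM)\qquad \dot x(t)+A_{x(t)}\nabla f(x(t))=0,\quad x(0)\in C,$$

where $A$ is an elliptic barrier operator. Four families appear in their work. In the first three, $h$ is a strongly convex kernel.

(a) *The projection-like operators* $A^{\tilde D_h}$ give

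$$\nabla h(x+\dot x)-\nabla h(x)+N_{\overline C}(x+\dot x)+\nabla f(x)\ni0.$$

For $h=\frac12|\cdot|^2$ this is the continuous gradient projection method of Antipin [2], whose operator is denoted $A^P$.

(b) *The Riemannian operators* $A^{q_h}$ give

$$\nabla^2h(x)\dot x+\nabla f(x)=0.$$

This family contains the regularized Lotka-Volterra equation of Attouch-Teboulle [3].

(c) *The Bregman operators* $A^{D_h}$, with $h$ essentially smooth on $C$, give

$$\nabla h(x+\dot x)-\nabla h(x)+\nabla f(x)=0,\qquad x+\dot x\in C.$$

(d) *The operators* $A^{d_\varphi}$ act on $C=\mathbb R^n_{++}$ and come from the kernels $\varphi(s)=\frac\alpha2(s-1)^2+\beta\varphi_0(s)$ of Auslender-Teboulle-Ben-Tiba [4]. They give

$$\alpha\dot x_i+\beta x_i\varphi_0'(1+\dot x_i/x_i)+\partial_if(x)=0,\qquad x+\dot x\in C.$$

Put $F(t)=f(x(t))-\min_{\overline C}f$. The main result of [7], Theorem 5.1, states that $x(t)$ tends to a point of $S$, that $\dot x(t)\to0$ and that $F(t)=O(1/t)$. It covers $A^P$, the operators $A^{q_h}$ for a class $\mathcal B_C$ of Bregman functions, and $A^{d_\varphi}$ when $\alpha\ge\beta\varphi_0''(1)$. Convergence for (c), and for the rest of (a), is posed as an open question in [7, Remark 5.2].

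Our first aim is to reach the stronger conclusions

$$\int_0^\infty|\dot x|\,dt<\infty,\qquad \int_0^\infty\sqrt{-\dot F}\,dt<\infty,\qquad \int_1^\infty\sqrt{F(t)/t}\,dt<\infty.\tag{1.1}$$

The last of them implies $F(t)=o(1/t)$ and $\liminf t(\log t)^2F(t)=0$. Theorem 4.1 establishes (1.1) in the following cases:

- for (a) on any $C$, when $\nabla^2h$ is Lipschitz, and in particular for $A^P$;
- for (d), with no relation between $\alpha$ and $\beta$;
- for (b) and (c) on a polyhedron $\{\ell_j>0,\ 1\le j\le p\}$, with $h=\frac\alpha2|\cdot|^2+\sum_j\theta_j\circ\ell_j$, when the $\theta_j$ are steep and regular (Definition 2.1) and each $\sqrt{\theta_j''}$ is integrable at $0$.

For such kernels the weaker requirement that $s\theta_j''(s)$ be integrable at $0$ still gives convergence.

Our second aim is to show that, on the orthant and for $n\geq 2$, both integral conditions are necessary (Theorem 5.1). Hence the question of [7] about (c) has a negative answer in general, and a complete answer for regular separable kernels on the orthant. Between the two thresholds lie kernels for which all trajectories converge while some have infinite length.

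Finite length of Euclidean gradient curves of convex functions goes back to Manselli-Pucci [14]. It is now part of the theory of self-contracted curves; see Daniilidis et al. [10, 11], Stepanov-Teplitskaya [18] and Zolotov [19], and Böhm-Daniilidis [5] for proximal gradient sequences. Siegel-Wojtowytsch [17] deduced the $\liminf$ estimate above for Euclidean gradient flows. In that theory a true distance decreases along the curve. Here the decreasing quantity is a Bregman distance plus a difference of values. It is not symmetric, and its square root obeys no triangle inequality.

For system (b), convergence with Bregman kernels is also proved by Alvarez-Bolte-Brahic [1]. Pauwels [15] showed that a compact set carrying a Legendre Bregman function must be a polytope, which makes the polyhedral setting natural. Bolte-Pauwels [6] built a continuous Legendre kernel with a nonconvergent trajectory, and De Marchi-Malitsky-Taylor [12] obtained rates in values for logarithmic barriers. Closest to our length estimate is the work of Chen-Fan-So [9]. They also use the primitive of $\sqrt{\theta''}$, and prove finite length of bounded trajectories of (b) for definable, possibly nonconvex, objectives. For their kernels the two integral conditions coincide [9, Corollary 1]. We assume convexity of $f$, but no definability and no Łojasiewicz inequality.

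Section 2 derives one Lyapunov inequality for the four families. Section 3 turns such an inequality into a length estimate. Section 4 contains the asymptotic results and Section 5 the counterexamples.

NOTATIONS. The Euclidean product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $N_{\overline C}$ is the normal cone to $\overline C$. We write $D_h(a,x)=h(a)-h(x)-\langle\nabla h(x),a-x\rangle$, and we shall use the three point identity [8]

$$D_h(z,x)=D_h(y,x)+D_h(z,y)+\langle\nabla h(y)-\nabla h(x),z-y\rangle.\tag{1.2}$$

## 2 Regular kernels and a Lyapunov inequality

This section fixes the class of kernels. It then extends the Lyapunov analysis of [7] to the four families, with a reference point that need not be a minimizer.

### 2.1 Regular kernels: Definition and Properties

**Definition 2.1** A $C^3$ function $\theta:(0,\infty)\to\mathbb R$ is a *regular kernel* if $\theta''$ is positive and nonincreasing, and $s\mapsto s^2\theta''(s)$ is nondecreasing. It is *steep* if $\theta'(0^+)=-\infty$. We set

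$$I(\theta)=\int_0^1s\theta''(s)\,ds,\qquad J(\theta)=\int_0^1\sqrt{\theta''(s)}\,ds.$$

We extend $\theta$ by its limit at $0$, and by $+\infty$ on $(-\infty,0)$. For $b\ge0$ and $s>0$,

$$D_\theta(b,s)=\int_b^s(w-b)\theta''(w)\,dw.\tag{2.1}$$

Thus $I(\theta)<\infty$ means that $\theta(0)$ is finite, and then $D_\theta(b,s)\to0$ as $s\to b$, for every $b\ge0$. The condition $J(\theta)<\infty$ means that $0$ is at finite distance for the metric $\theta''(s)\,ds^2$. It is the stronger of the two, because $I(\theta)\le\sqrt{\theta''(1)}\,J(\theta)$.

The two-sided bound in the next lemma is a rescaled form of the condition used in [4].

**Lemma 2.1** *Let $s,u,\omega>0$ and $\psi\in\mathbb R$ satisfy*

$$\omega s(1-s/u)\le\psi\le\omega(u-s).\tag{2.2}$$

*Then $\psi\cdot(u-s)\ge0$, and for every $b\ge0$,*

$$\big(\omega(u-s)-\psi\big)(s-b)\le\psi\cdot(u-s).$$

*If $\theta$ is regular, then (2.2) holds with $\omega=\theta''(s)$ and $\psi=\theta'(u)-\theta'(s)$.*

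**Proof.** Both bounds in (2.2) have the sign of $u-s$, hence so does $\psi$. After multiplication by $u$, the left inequality reads $s(\omega(u-s)-\psi)\le\psi\cdot(u-s)$. The factor $\omega(u-s)-\psi$ is nonnegative, so the leading $s$ may be replaced by $s-b$. If $\theta$ is regular, $\theta''(w)$ lies between $\theta''(s)$ and $\theta''(s)s^2/w^2$. Integration from $s$ to $u$ gives (2.2). $\square$

### 2.2 Regular systems and their Lyapunov functionals

We work with kernels of the form

$$h=h_0+\sum_{j=1}^p\theta_j\circ\ell_j,\qquad p\ge0.\tag{2.3}$$

Here the $\theta_j$ are regular and the $\ell_j$ are affine. The function $h_0$ is $C^2$ on $\mathbb R^n$, its Hessian is Lipschitz on bounded sets, and $\nabla^2h_0\succeq\alpha\,\mathrm{Id}$ with $\alpha>0$. In two cases we also require

$(\mathcal L)$ $\nabla^2h_0$ is Lipschitz on $\mathbb R^n$, or $S$ is bounded.

**Definition 2.2** The following systems are called *regular*.

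- System (a), with $C$ arbitrary, $h=h_0$, and $(\mathcal L)$.
- System (b), with $C=\{x:\ell_j(x)>0\ \forall j\}$ and $h$ as in (2.3), all $\theta_j$ being steep.
- System (c), with the same data as for (b), and $(\mathcal L)$.
- System (d), with any $\varphi$ in the class $\Phi$ of [7].

Membership in $\Phi$ means that $\alpha,\beta>0$, that $\varphi_0$ is closed with domain in $[0,\infty)$, is $C^2$ and strictly convex on $(0,\infty)$, and satisfies $\varphi_0'(0^+)=-\infty$, $\varphi_0(1)=\varphi_0'(1)=0<\varphi_0''(1)$, and

$$\varphi_0''(1)(1-1/s)\le\varphi_0'(s)\le\varphi_0''(1)(s-1),\qquad s>0.\tag{2.4}$$

To system (d) we attach the kernel (2.3) with $h_0=\frac\alpha2|\cdot|^2$, $p=n$, $\ell_j(x)=x_j$ and $\theta_j(s)=\frac12\beta\varphi_0''(1)s^2$.

Each regular system has a unique $C^1$ solution $x:[0,\infty)\to C$ from each $x(0)\in C$. For (a), (c) and (d), the operators are elliptic barrier operators by [7, Propositions 4.1, 4.3, 4.4], and the assertion is [7, Theorem 2.1]. For (b), the vector field is locally Lipschitz on $C$ and $-\dot F\ge\alpha|\dot x|^2$. At a finite maximal time, $x$ would therefore have a limit. Since $\nabla h(x(t))=\nabla h(x(0))-\int_0^t\nabla f(x)$ stays bounded, steepness puts this limit in $C$, contradicting maximality.

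**Proposition 2.1** *Let $x$ be a trajectory of a regular system with $I(\theta_j)<\infty$ for all $j$. Then $-\dot F\ge\alpha|\dot x|^2$ and $x$ is bounded. For each bounded set $B\subset\overline C$ there is $K\ge1$ such that*

$$\frac d{dt}\big[D_h(a,x(t))+KF(t)\big]\le f(a)-f(x(t)),\qquad a\in B,\ t\ge0.\tag{2.5}$$

*If $h_0$ is quadratic, one can take $K=1$.*

**Proof.** Put $\xi_j=\ell_j(x)$. Each system has the form

$$\nabla f(x)+G+\sum_j\psi_j\nabla\ell_j+\nu=0,\tag{2.6}$$

with the following choices.

- In (a), $G=\nabla h_0(x+\dot x)-\nabla h_0(x)$ and $\nu\in N_{\overline C}(x+\dot x)$.
- In (b), $G=\nabla^2h_0(x)\dot x$, $\psi_j=\theta_j''(\xi_j)\dot\xi_j$ and $\nu=0$.
- In (c), $G$ is as in (a), $\psi_j=\theta_j'(\xi_j+\dot\xi_j)-\theta_j'(\xi_j)$ and $\nu=0$.
- In (d), $G=\alpha\dot x$, $\psi_j=\beta x_j\varphi_0'(1+\dot x_j/x_j)$ and $\nu=0$.

For every $a\in\overline C$ we then have

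$$\psi_j\dot\xi_j\ge0,\qquad \big(\theta_j''(\xi_j)\dot\xi_j-\psi_j\big)\big(\xi_j-\ell_j(a)\big)\le\psi_j\dot\xi_j,\tag{2.7}$$

$$\langle\nu,\dot x\rangle\ge0,\qquad\langle\nu,a-x\rangle\le\langle\nu,\dot x\rangle.\tag{2.8}$$

Indeed, (2.7) is immediate in (b). In (c) it follows from Lemma 2.1, and in (d) from that lemma and (2.4). Inequalities (2.8) come from the definition of the normal cone. Taking the product of (2.6) with $\dot x$ gives

$$-\dot F\ge\alpha|\dot x|^2+\sum_j\psi_j\dot\xi_j+\langle\nu,\dot x\rangle\ge\alpha|\dot x|^2.\tag{2.9}$$

In particular $|\dot x|\le|\nabla f(x)|/\alpha$. If $S$ is bounded, so are the sublevel sets of $f$ in $\overline C$, and then $x$ and $x+\dot x$ are bounded. Hence in all cases there is $M\ge0$ with

$$|\nabla^2h_0(x)\dot x-G|\le M|\dot x|^2\quad\text{for all }t.$$

One can take $M=0$ in (b), and whenever $h_0$ is quadratic.

The gradient of $D_h(a,\cdot)$ at $x$ is $\nabla^2h(x)(x-a)$. Using (2.6) and (2.7), and then convexity, (2.8) and (2.9), we obtain

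$$\begin{aligned}\frac d{dt}D_h(a,x)&=\langle\nabla^2h_0(x)\dot x,x-a\rangle+\sum_j\theta_j''(\xi_j)\dot\xi_j\,(\xi_j-\ell_j(a))\\&\le\langle\nabla f(x)+\nu,a-x\rangle+\sum_j\psi_j\dot\xi_j+M|\dot x|^2|x-a|\\&\le f(a)-f(x)-\Big(1+\frac M\alpha|x-a|\Big)\dot F.\end{aligned}$$

Take $a\in S$ and $e=1+D_h(a,x)\ge1+\frac\alpha2|x-a|^2$. Then $\dot e\le-c\dot Fe$ for some constant $c$, so $e(t)\le e(0)\exp(cF(0))$ and $x$ is bounded. Now (2.5) holds with $K=1+\frac M\alpha\sup\{|x(t)-a|:t\ge0,\ a\in B\}$. $\square$

## 3 A general abstract framework for length estimates

We now show that an inequality of the type (2.5), used with $a$ on the trajectory itself, controls the length. No differential equation is involved in this section.

### 3.1 Two combinatorial lemmas

Let $\mathcal T=\{t_0<\dots<t_N\}$. A *gauge* on $\mathcal T$ is a function $d(s,t)\ge0$, defined for $s\le t$ in $\mathcal T$, which vanishes for $s=t$ and is nonincreasing in $s$. Given $\gamma\in(0,1]$, a triple $s<t<u$ is *$\gamma$-fast* for $d$ if

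$$d(s,u)\ge d(t,u)+\gamma\,d(s,t).$$

The first lemma and its weighted potential are adapted from Zolotov [19, Lemma 11]. The triangle inequality used there is replaced by monotonicity in both variables.

**Lemma 3.1** *Let $\rho$ be a gauge which is also nondecreasing in its second variable. Suppose that every $m$-element subset of $\mathcal T$ contains a $\gamma$-fast triple, where $m\ge3$. Then*

$$\sum_{k<N}\rho(t_k,t_{k+1})\le(3m/\gamma)^m\rho(t_0,t_N).$$

**Proof.** Call *chain* a sequence $t_N=u_0>u_1>\dots>u_q$ in $\mathcal T$ with no fast triple. It has fewer than $m$ elements. Put $w=1+2m/\gamma$, and define the potential of the chain by

$$V=\sum_{b=1}^qw^{-b}\Delta_b,\qquad\Delta_b=\sum_{a=0}^{b-1}\big[\rho(u_b,u_a)-\rho(u_{b-1},u_a)\big].$$

The term $a=b-1$ equals $\rho(u_b,u_{b-1})$. The others lie in $[0,\gamma\rho(u_b,u_{b-1})]$, since no triple is fast. Hence

$$\rho(u_b,u_{b-1})\le\Delta_b\le m\,\rho(u_b,u_{b-1}).\tag{3.1}$$

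In particular $V\le m\rho(t_0,t_N)/(w-1)\le\rho(t_0,t_N)$.

We start from the chain $(t_N)$, with $V=0$. Given a chain ending at $u_q=t_{k+1}$, we build one ending at $t_k$ whose potential is larger by at least $w^{-m}\rho(t_k,t_{k+1})$. Summing these gains proves the lemma, as $w\le3m/\gamma$.

If no triple $(t_k,u_b,u_a)$ with $a<b\le q$ is fast, we append $t_k$ and use (3.1).

Otherwise let $b$ be the least index occurring as the middle index of such a triple. Then $u_0>\dots>u_{b-1}>t_k$ is a chain. The terms $\Delta_1,\dots,\Delta_{b-1}$ are unchanged, and $\Delta_b$ increases by

$$\sum_{a<b}\big[\rho(t_k,u_a)-\rho(u_b,u_a)\big]\ge\gamma\rho(t_k,u_b).$$

By (3.1) and monotonicity, the deleted terms add up to at most

$$m\rho(t_k,u_b)\sum_{c>b}w^{-c}\le\frac\gamma2w^{-b}\rho(t_k,u_b).$$

The net gain is thus at least $\frac\gamma2w^{-b}\rho(t_k,u_b)\ge w^{-m}\rho(t_k,t_{k+1})$. $\square$

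Bregman energies need not be monotone in the second variable, even up to a uniform factor. The next lemma removes this requirement. Ramsey's theorem is also used in [19], to find fast triples in metric spaces.

**Lemma 3.2** *For each $Q\geq 1$ there is an integer $m=m(Q)$ with the following property. Let $d$ be a gauge, and let the pairs $s<t$ be colored with $Q$ colors. Suppose that $s<t<u$ is $\gamma$-fast whenever $(s,t)$ and $(t,u)$ have the same color. Then*

$$\sum_{k<N}d(t_k,t_{k+1})\le(6m/\gamma)^m\max_{t\in\mathcal T}d(t_0,t).$$

**Proof.** Set $\rho(s,t)=\max_{s\le t'\le t}d(s,t')$. This gauge dominates $d$ and is nondecreasing in $t$. For $s<t$, choose a point $\pi(s,t)\in\mathcal T\cap(s,t]$ where the maximum is attained. Give each triple $r<s<t$ the color of the pair $(\pi(r,s),\pi(s,t))$.

By Ramsey's theorem [16], there is $m=m(Q)$ such that every $m$-element set contains $s_1<s_2<s_3<s_4$ all of whose triples have the same color. Put $\pi_i=\pi(s_i,s_{i+1})$. The triple $\pi_1<\pi_2<\pi_3$ is fast for $d$. Since $\pi_i\le s_{i+1}$, we have $d(\pi_i,\pi_{i+1})\ge\rho(s_{i+1},s_{i+2})$ for $i=1,2$. Therefore

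$$\rho(s_1,s_4)\ge d(\pi_1,\pi_3)\ge\rho(s_3,s_4)+\gamma\rho(s_2,s_3).$$

If $\rho(s_2,s_3)\ge\frac12\rho(s_1,s_3)$, then $(s_1,s_3,s_4)$ is $\gamma/2$-fast for $\rho$. Otherwise $\rho(s_1,s_3)\ge\rho(s_2,s_3)+\frac12\rho(s_1,s_2)$, and $(s_1,s_2,s_3)$ is $\gamma/2$-fast for $\rho$. Lemma 3.1 concludes the proof. $\square$

It will be essential that the exponent $m$ does not depend on $\gamma$.

### 3.2 A finite length criterion

For a kernel (2.3) with all $J(\theta_j)$ finite, put $\zeta_j(s)=\int_0^s\sqrt{\theta_j''}$.

**Proposition 3.1** *Let $h$ be as in (2.3), with $J(\theta_j)<\infty$ for all $j$. Let $(x_t)_{t\in\mathbb N}$ be a bounded sequence with $\xi_j(t):=\ell_j(x_t)>0$, and let $(g_t)$ be a bounded nonincreasing real sequence. For $s\le t$ set*

$$E(s,t)=D_h(x_t,x_s)+g_s-g_t.$$

*Assume that, for some $\lambda\in(0,1]$,*

$$E(s,u)\ge E(t,u)+\lambda(g_t-g_u)\qquad\text{whenever }s<t\le u.\tag{3.2}$$

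*Then every increasing sequence $(t_k)$ in $\mathbb N$ satisfies*

$$\sum_k\sqrt{E(t_k,t_{k+1})}\le\kappa\Big(\sup_t\sqrt{E(0,t)}+Z\Big)<\infty,\qquad Z=\sum_j\sup_t\zeta_j(\xi_j(t)).\tag{3.3}$$

*The constant $\kappa$ depends only on $n$, $p$, $\lambda$ and $L/\alpha$, where $L$ is a Lipschitz constant of $\nabla h_0$ on a ball containing the sequence.*

**Proof.** The right side of (3.3) is finite, by (2.1) and $I(\theta_j)<\infty$. Fix $N$ and consider only times in $\{0,\dots,N\}$. Let $\Lambda$ be the largest value of the left side of (3.3) over increasing sequences of such times. Let $R\ge3$ be a parameter, to be chosen in Step 4.

*Step 1: a correction for long descents towards the boundary.* Put

$$B_j(s,t)=\big[\zeta_j(\xi_j(s)/R)-\zeta_j(\xi_j(t))\big]^+.$$

Let $\phi_j(s)$ be the maximum of $\sum_iB_j(s_i,s_i')$ over all families $s\le s_1<s_1'\le s_2<s_2'\le\dots\le N$, the empty family giving $0$. Put $\phi=\sum_j\phi_j$. Then $\phi$ is nonnegative and nonincreasing, and

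$$\phi(s)-\phi(t)\ge B_j(s,t)\qquad(s<t).\tag{3.4}$$

We claim that

$$\phi(0)\le Z+p\sqrt{2/R}\;\Lambda.\tag{3.5}$$

If $0<\xi<\xi'/R$, the Cauchy-Schwarz inequality and (2.1) give

$$\big(\zeta_j(\xi'/R)-\zeta_j(\xi)\big)^2\le\frac{\xi'}R\int_\xi^{\xi'/R}\theta_j''\le\frac2R\int_\xi^{\xi'}(\xi'-w)\theta_j''(w)\,dw=\frac2RD_{\theta_j}(\xi',\xi).$$

Take a family realizing $\phi_j(0)>0$, and discard its zero terms, leaving $k$ pairs. After regrouping,

$$\phi_j(0)=\zeta_j(\xi_j(s_1)/R)-\zeta_j(\xi_j(s_k'))+\sum_{i<k}\big[\zeta_j(\xi_j(s_{i+1})/R)-\zeta_j(\xi_j(s_i'))\big].$$

The $i$-th bracket is at most $\sqrt{2/R}\,\sqrt{E(s_i',s_{i+1})}$. The intervals $[s_i',s_{i+1}]$ do not overlap, so the sum is at most $\sqrt{2/R}\,\Lambda$. This proves (3.5).

By (3.2), the function

$$d(s,t)=\sqrt{E(s,t)}+\phi(s)-\phi(t)$$

is a gauge.

*Step 2: the colors.* Write $E=E_0+\dots+E_{p+1}$, where

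$$E_0(s,t)=D_{h_0}(x_t,x_s),\qquad E_j(s,t)=D_{\theta_j}(\xi_j(t),\xi_j(s)),\qquad E_{p+1}(s,t)=g_s-g_t,$$

with $1\le j\le p$. Put $\bar p=p+2$. Partition the unit sphere into finitely many cells of diameter at most $\alpha/(2L)$. The color of a pair $s<t$ records:

1. whether $\phi(s)-\phi(t)\ge\sqrt{E(s,t)/\bar p}$;
2. the *dominant index*, that is, the least $j$ with $E_j(s,t)\ge E(s,t)/\bar p$;
3. the cell containing the direction of $x_t-x_s$, or the fact that $x_t=x_s$;
4. for each $1\le j\le p$, which of $[1,\infty)$, $[\frac12,1)$, $(0,\frac12)$ contains $\xi_j(t)/\xi_j(s)$.

The number of colors depends only on $n$, $p$ and $L/\alpha$. It does not depend on $R$.

*Step 3: equal colors give fast triples.* Let $(s,t)$ and $(t,u)$ have the same color. We show that $(s,t,u)$ is $\gamma$-fast for $d$, with

$$\gamma=c/\sqrt{\log R},$$

where $c\in(0,\frac12]$ depends only on $p$, $\lambda$ and $L/\alpha$.

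If the inequality in item 1 holds, then

$$d(s,u)-d(t,u)\ge\phi(s)-\phi(t)\ge d(s,t)/(1+\sqrt{\bar p}),$$

as required. Assume now that it fails for both pairs. Put $X=E(s,t)$ and $Y=E(t,u)$. It suffices to prove

$$E(s,u)\ge Y+\tfrac12X+2\gamma\sqrt{XY}.\tag{3.6}$$

Indeed, (3.6) gives $\sqrt{E(s,u)}\ge\sqrt Y+\gamma\sqrt X$, and the increments of $\phi$ are additive.

By (1.2), $E(s,u)=X+Y+\sum_{j=0}^p\Gamma_j$, where

$$\Gamma_0=\langle\nabla h_0(x_t)-\nabla h_0(x_s),x_u-x_t\rangle,$$

$$\Gamma_j=\big(\theta_j'(\xi_j(t))-\theta_j'(\xi_j(s))\big)\big(\xi_j(u)-\xi_j(t)\big),\qquad j\ge1.$$

Item 4 gives $\Gamma_j\ge0$ for $j\ge1$. Item 3, strong convexity and the Lipschitz bound give

$$\Gamma_0\ge\Big(\alpha-L\frac\alpha{2L}\Big)|x_t-x_s|\,|x_u-x_t|\ge\frac\alpha L\sqrt{E_0(s,t)E_0(t,u)}.\tag{3.7}$$

In particular $E(s,u)\ge X+Y$. We distinguish four cases.

• *The dominant index is $0$.* By (3.7), $\Gamma_0\ge\frac\alpha{L\bar p}\sqrt{XY}$, and (3.6) follows.

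• *The dominant index is $p+1$.* Using (3.2), we get

$$E(s,u)-Y\ge\max\{X,\lambda Y/\bar p\}\ge\tfrac12X+\tfrac12\sqrt{\lambda XY/\bar p}.$$

In the two remaining cases the dominant index is some $j\in\{1,\dots,p\}$. Let $\xi,\xi',\xi''$ be the values of $\xi_j$ at $s,t,u$, and let $\omega=\theta_j''(\xi')$.

• *The ratios $\xi'/\xi$ and $\xi''/\xi'$ are at least $\frac12$.* By regularity, $\theta_j''\ge\omega/4$ between $\xi$ and $\xi'$, and $\theta_j''\le4\omega$ between $\xi'$ and $\xi''$. Since $D_{\theta_j}(b,a)\le(\theta_j'(b)-\theta_j'(a))(b-a)$, it follows that

$$E_j(s,t)\le\frac4\omega\big(\theta_j'(\xi')-\theta_j'(\xi)\big)^2,\qquad E_j(t,u)\le4\omega(\xi''-\xi')^2.$$

Hence $\Gamma_j\ge\sqrt{XY}/(4\bar p)$, which gives (3.6).

• *Both ratios are less than $\frac12$.* Since $\xi>2\xi'$, formula (2.1) and regularity yield

$$E_j(s,t)\ge\omega\xi'^2\int_{\xi'}^{2\xi'}\frac{w-\xi'}{w^2}\,dw=\big(\log2-\tfrac12\big)\omega\xi'^2\ge\tfrac16\omega\xi'^2.$$

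Next we split $E_j(t,u)=\int_{\xi''}^{\xi'}(w-\xi'')\theta_j''(w)\,dw$ at $\xi'/R$. For $w\ge\xi'/R$, we bound the integrand by $\omega\xi'^2/w$. For $\xi''\le w<\xi'/R$, we bound it by $(\zeta_j(w)-\zeta_j(\xi''))\zeta_j'(w)$, using the concavity of $\zeta_j$. This gives

$$E_j(t,u)\le\omega\xi'^2\log R+\tfrac12B_j(t,u)^2.$$

By (3.4) and item 1, $B_j(t,u)^2\le Y/\bar p\le E_j(t,u)$. Therefore $E_j(t,u)\le12\log R\;E_j(s,t)$, and so $Y\le12\bar p\,X\log R$. It follows that

$$\tfrac12X\ge\tfrac12\sqrt{XY/(12\bar p\log R)}.$$

Together with $E(s,u)\ge X+Y$, this proves (3.6).

*Step 4: absorption.* Apply Lemma 3.2 to the set of times realizing $\Lambda$. Using $d(t_0,t)\le\sqrt{E(0,t)}+\phi(0)$ and (3.5), we obtain

$$\Lambda\le\Big(\frac{6m\sqrt{\log R}}c\Big)^m\Big(\sup_t\sqrt{E(0,t)}+Z+p\sqrt{2/R}\;\Lambda\Big).$$

Neither $m$ nor $c$ depends on $R$ or $N$, and $(\log R)^{m/2}R^{-1/2}\to0$ as $R\to\infty$. Choose $R$ so that the coefficient of $\Lambda$ on the right is at most $\frac12$. Since $\Lambda$ is finite, it obeys the bound in (3.3). Letting $N\to\infty$ ends the proof. $\square$

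## 4 Asymptotic analysis for a convex objective function

We now combine the two preceding sections. For systems (a) and (d), the integral conditions below hold automatically.

**Theorem 4.1** *Assume $(\mathcal H)$, and let $x$ be a trajectory of a regular system in the sense of Definition 2.2.*

*(i) If $I(\theta_j)<\infty$ for all $j$, then $x(t)$ converges to a point of $S$, $\dot x(t)\to0$, and $F(t)=o(1/t)$.*

*(ii) If $J(\theta_j)<\infty$ for all $j$, then in addition*

$$\sqrt\alpha\int_0^\infty|\dot x|\,dt\le\int_0^\infty\sqrt{-\dot F}\,dt<\infty\qquad\text{and}\qquad\int_1^\infty\sqrt{F(t)/t}\,dt<\infty.$$

*In particular $\liminf_{t\to\infty}t(\log t)^2F(t)=0$.*

**Proof.** Let $B$ consist of the closure of the trajectory and one point of $S$. Let $K$ be given by Proposition 2.1.

(i) The argument is that of [7, Lemma 5.2]. With $a\in S\cap B$, inequality (2.5) shows that $F$ is integrable. As $F$ is nonincreasing, $tF(t)\le2\int_{t/2}^tF\to0$.

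Let $x_\infty$ be a cluster point of $x$; it lies in $S\cap B$. The function $D_h(x_\infty,x(t))+KF(t)$ is nonincreasing. By (2.1) it tends to $0$ along a sequence of times, hence as $t\to\infty$. It dominates $\frac\alpha2|x(t)-x_\infty|^2$, so $x(t)\to x_\infty$.

By [7, Proposition 2.1], an elliptic barrier operator satisfies $A_{x^k}v^k\to0$ whenever $x^k\to x_\infty$ and $v^k\to v\in-N_{\overline C}(x_\infty)$. This gives $\dot x\to0$ in (a), (c) and (d).

In (b), put $|v|_x^2=\langle\nabla^2h(x)^{-1}v,v\rangle$. Then $|v|_x^2\le|v|^2/\alpha$ and $|\nabla\ell_j|_x^2\le1/\theta_j''(\ell_j(x))$. The vector $\nabla f(x_\infty)$ is a linear combination of those $\nabla\ell_j$ for which $\ell_j(x_\infty)=0$, and $\theta_j''(0^+)=\infty$ by steepness. Hence $\alpha|\dot x|^2\le|\nabla f(x)|_x^2\to0$.

(ii) Put $E(s,t)=D_h(x(t),x(s))+K(F(s)-F(t))$. For $s\le t\le u$, integrate (2.5) over $[s,t]$ with $a=x(u)$. Since $F$ is nonincreasing,

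$$E(s,u)\ge E(t,u)+(t-s)\big(F(t)-F(u)\big).\tag{4.1}$$

At integer times this gives (3.2), with $g_t=KF(t)$ and $\lambda=1/K$. So Proposition 3.1 applies. By the Cauchy-Schwarz inequality,

$$\int_k^{k+1}\sqrt{-\dot F}\,dt\le\sqrt{F(k)-F(k+1)}\le\sqrt{E(k,k+1)},$$

and the first estimate follows by summation.

Next put $\delta_k=F(2^k)-F(2^{k+1})$. By (4.1), $2^k\delta_{k+1}\le E(2^k,2^{k+2})$. Applying (3.3) to the even and to the odd powers of $2$, we find $\sum_k\sqrt{2^k\delta_k}<\infty$. Since $F\to0$, we have $\sqrt{F(2^k)}\le\sum_{i\ge k}\sqrt{\delta_i}$. Therefore

$$\int_1^\infty\sqrt{F(t)/t}\,dt\le\sum_k\sqrt{2^kF(2^k)}\le\sum_i\sqrt{\delta_i}\sum_{k\le i}2^{k/2}<\infty.$$

The last assertion holds because $1/(t\log t)$ is not integrable at infinity. $\square$

**Remark 4.1** (a) For system (b) one has $-\dot F=\langle\nabla^2h(x)\dot x,\dot x\rangle$. So (ii) says that the Riemannian length is finite, even when the limit lies on the boundary, where the metric blows up. For this system, the convergence in (i) is essentially known [1, 7].

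(b) In (a), the paper [7] allows any strongly convex $C^1$ kernel whose gradient is Lipschitz on bounded sets. Our proof needs the additional smoothness of $h_0$ and condition $(\mathcal L)$, and we make no claim without them.

**Example 4.1** The kernels $s\log s$ and $-s^q/q$, $0<q<1$, are steep and regular, with $J<\infty$. Thus (1.1) holds for the regularized Lotka-Volterra equation, for its fractional power variants, and for their counterparts of type (c).

The two remaining kernels of [7, Example 4.1] reduce, by an affine change of variable, to $g(s)=-\beta\sqrt{s(1-s)}$. Take $\theta''=g''$ on $(0,\varepsilon]$. Continue $\theta$ so that $s\theta'''/\theta''$ decreases continuously to $-2$ on $[\varepsilon,2\varepsilon]$ and then stays equal to $-2$. For small $\varepsilon$, this kernel is steep and regular, $J(\theta)<\infty$, $\theta''\le g''$ on $(0,\frac12]$, and $\theta''(\frac12)\le\alpha/2$. Hence $\alpha+g''(s)-\theta''(s)-\theta''(1-s)$ extends from $(0,1)$ to a Lipschitz function on $\mathbb R$ bounded below by $\alpha/2$. This gives a decomposition (2.3), so (1.1) holds for these kernels too.

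### Localization of the whole trajectory

Corollary 5.1 of [7] bounds the distance from $x(0)$ to the limit point. For $A^P$ and $A^{d_\varphi}$, a bound of the same form holds for the entire length.

**Corollary 4.1** *Assume $(\mathcal H)$. Put $\alpha=\sigma=1$ if $A=A^P$, and $\sigma=\alpha+\beta\varphi_0''(1)$ if $A=A^{d_\varphi}$ with $\varphi\in\Phi$. There is a constant $\kappa_n$, depending only on $n$, such that*

$$\alpha\Big(\int_0^\infty|\dot x|\,dt\Big)^2\le\kappa_n\Big(\frac\sigma2\operatorname{dist}(x(0),S)^2+F(0)\Big).$$

**Proof.** Here $h=\frac\sigma2|\cdot|^2$ and $K=1$. In Proposition 3.1 we may regard all of $h$ as the smooth part, so that $p=0$, $\lambda=1$ and $\kappa$ depends only on $n$. Let $e$ be the quantity in parentheses on the right, and let $a$ be the point of $S$ nearest to $x(0)$. By (2.5), $\frac\sigma2|x(t)-a|^2\le e$ for all $t$. Hence $E(0,t)\le5e$, and (3.3) gives the result as in the proof of Theorem 4.1. $\square$

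## 5 Necessity of the two integral conditions

In this section $n\ge2$, $C=\mathbb R^n_{++}$, and

$$h(x)=\sum_{i=1}^n\Big(\frac\alpha2x_i^2+\theta(x_i)\Big),\qquad\alpha>0,\quad\theta\text{ steep and regular.}\tag{5.1}$$

We use level sets that lean alternately to the left and to the right, a device familiar from Gilbert-Gonzaga-Karas [13] and Bolte-Pauwels [6]. What matters here is to match the size of the oscillations to the kernel.

**Theorem 5.1** *Let $h$ be given by (5.1), and let $x(0)=(1,\dots,1)$.*

*(i) If $I(\theta)=\infty$, there is a $C^\infty$ convex function $f$, with $S$ nonempty and compact, for which the trajectories of (b) and of (c) are bounded and have no limit.*

*(ii) If $J(\theta)=\infty$, there is such a function $f$ for which both trajectories are bounded and have infinite Euclidean length.*

**Proof.** It suffices to treat $n=2$; in higher dimension one adds $\sum_{i\ge3}(x_i-1)^2$ to $f$. Write $x=(1+y,r)$, and put

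$$\omega(s)=\alpha+\theta''(s),\qquad r_k=4^{-k},\qquad a_k=r_k\sqrt{\omega(r_k)},\qquad k\ge0.$$

The kernel $\frac\alpha2s^2+\theta(s)$ is regular. Consequently $a_k/4\le a_{k+1}\le a_k$, and

$$I(\theta)\le\log4\sum_ka_k^2,\qquad J(\theta)\le\log4\sum_ka_k.\tag{5.2}$$

*Step 1: the objective.* Let numbers $w_k$ and $c_k$ be given, with

$$0<w_k/4\le w_{k+1}\le w_k\le\tfrac1{14},\qquad c_k\in\{-w_k,w_k\}.$$

They will be specified in Steps 3 and 4. Let $\chi$ be a $C^\infty$ convex function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Define

$$b_k=\frac{r_k}{512w_k^2},\qquad g_k=r-\tfrac38r_k+b_k(y-c_k)^2,\qquad f=\sum_{k\ge0}\varepsilon_k\chi(g_k).$$

Put $m_k=\varepsilon_k\chi'(g_k)\ge0$ and $\mu_k=\varepsilon_k\chi'(r_k/8)$. We choose the $\varepsilon_j>0$ successively, so small that the derivatives of $\varepsilon_j\chi(g_j)$ of order at most $j$ are bounded by $2^{-j}$ on the ball of radius $j$, and that on $\{|y|\le\frac12,\ 0\le r\le1\}$ one has

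$$|\nabla(\varepsilon_j\chi(g_j))|\le\frac{\alpha r_j}{16},\qquad m_j\le\frac{2^{-j}\mu_k}8,\qquad b_jm_j\le\frac{2^{-j}b_k\mu_k}8\quad(k<j).\tag{5.3}$$

Then $f$ is convex, nonnegative and $C^\infty$. It vanishes at $y=r=0$. Thus $S$ is nonempty, and it is compact because it lies in $\overline C\cap\{g_0\le0\}$.

Consider the rectangle $\Omega_k=\{|y|\le7w_k,\ r_{k+1}\le r\le r_k\}$. For $j<k$ we have on it $g_j\le\frac14r_j-\frac38r_j+\frac18r_j=0$. Also, $m_j\ge\mu_j$ wherever $r\ge r_j/2$. Hence, on $\Omega_k$,

$$|\nabla f|\le\frac{\alpha r_{k+1}}3,\qquad\partial_2f=\sum_{j\ge k}m_j\ge\mu_{k+1},\qquad\partial_1f=2\Big(\sum_{j\ge k}b_jm_j\Big)(y-\bar c),$$

where $\bar c$ is the mean of the $c_j$, $j\ge k$, with weights $b_jm_j$. In particular $|\bar c|\le w_k$.

Put $U_k=[c_k-w_k/4,\,c_k+w_k/4]$. By (5.3), wherever $m_k\ge\mu_k$ in $\Omega_k$ we have $\sum_{j>k}m_j\le m_k/8$ and $\sum_{j>k}b_jm_j\le b_km_k/8$. Therefore

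$$\bar c\in U_k\quad\text{and}\quad2\sum_{j\ge k}b_jm_j\ge b_k\,\partial_2f\qquad\text{on }\Omega_k\cap\{r\ge r_k/2\}.\tag{5.4}$$

Since $m_{k+1}\ge\mu_{k+1}$ on all of $\Omega_k$, the same argument shows that

$$\bar c\in U_k\text{ on all of }\Omega_k,\quad\text{if }c_{k+1}=c_k.\tag{5.5}$$

*Step 2: the motion in $\Omega_k$.* There both systems read

$$\dot x_i=-\tau_i(t)\,\partial_if(x)/\omega(x_i),\qquad\tfrac23\le\tau_i(t)\le\tfrac32.$$

For (b) this holds with $\tau_i=1$. For (c), use (2.2) with $s=x_i$, $u=x_i+\dot x_i$ and $\psi=-\partial_if$. The bound $|\psi|\le s\,\omega(s)/3$ forces $\frac23\le u/s\le\frac32$, and $\psi$ lies between $\omega(s)\dot x_i$ and $\omega(s)\dot x_i\,s/u$.

Thus $r$ decreases in $\Omega_k$ at a speed bounded away from zero, and

$$\dot y=-\lambda(t)(y-\bar c),\qquad\lambda(t)\ge0.$$

It follows that $\max\{|y|,w_k\}$ is nonincreasing in $\Omega_k$. A trajectory that reaches $r=r_k$ with $|y|\le6w_k$ therefore stays in $\Omega_k$ until it reaches $r=r_{k+1}$, which takes a finite time. Let $y_k$ be the value of $y$ when $r=r_k/2$.

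While $r\ge r_k/2$, (5.4) gives

$$\lambda\ge\frac49\,\frac{\omega(r_k)}{\omega(1/2)}\,b_k\,|\dot r|.$$

Whenever $\bar c\in U_k$, we have $\frac d{dt}\operatorname{dist}(y,U_k)\le-\lambda\operatorname{dist}(y,U_k)$ almost everywhere. So, as $r$ goes from $r_k$ to $r_k/2$, this distance is multiplied by at most

$$\exp(-\delta a_k^2/w_k^2),\qquad\delta=\frac1{2304\,\omega(1/2)}.\tag{5.6}$$

*Step 3: proof of (i).* Take $w_k=w=1/14$ for all $k$. By (5.2), we can split $\mathbb N$ into consecutive finite blocks, on each of which $\exp(-\delta\sum a_k^2/w^2)\le1/8$. Let $c_k$ equal $w$ and $-w$ on alternate blocks. The trajectory starts at $y=0$, $r=r_0$, so $|y|\le w$ at all times.

Within a block the interval $U_k$ is fixed, and the distance from $y$ to it is initially at most $2w$. By (5.4), (5.5) and (5.6), the last index $k$ of the block satisfies $\operatorname{dist}(y_k,U_k)\le w/4$. Hence $|y_k-c_k|\le w/2$. So $y\ge w/2$ and $y\le-w/2$ both occur at arbitrarily large times.

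*Step 4: proof of (ii).* Take $w_k=\eta a_k$ and $c_k=(-1)^kw_k$, with $\eta>0$ so small that $\eta a_0\le1/14$ and $\exp(-\delta/\eta^2)\le1/28$. Suppose that $|y|\le6w_k$ when $r=r_k$, as is the case for $k=0$. Then (5.6) gives $\operatorname{dist}(y_k,U_k)\le7w_k/28$, hence $|y_k-c_k|\le w_k/2$. When $r=r_{k+1}$ we thus have $|y|\le\frac32w_k\le6w_{k+1}$, and the induction continues.

The numbers $y_k$ alternate in sign and satisfy $|y_k|\ge w_k/2$. The length is therefore at least $\frac\eta2\sum_ka_k$, which is infinite by (5.2). $\square$

Theorems 4.1 and 5.1 together give the announced characterization.

**Corollary 5.1** *Let $n\ge2$, let $h$ be given by (5.1), and let $A$ be $A^{q_h}$ or $A^{D_h}$.*

*(i) All trajectories of $(A\text{-}DM)$ converge, for all $f$ satisfying $(\mathcal H)$, if and only if $\int_0^1s\theta''(s)\,ds<\infty$.*

*(ii) All of them have finite length, for all such $f$, if and only if $\int_0^1\sqrt{\theta''(s)}\,ds<\infty$.*

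**Example 5.1** For $q\ge0$, define $\theta_q$ up to an affine function by

$$\theta_q''(s)=s^{-2}\big[\log(e^q+1/s)\big]^{-q}.$$

One has $-2\le s\theta_q'''/\theta_q''\le-1$, so $\theta_q$ is steep and regular. Moreover $I(\theta_q)<\infty$ exactly when $q>1$, and $J(\theta_q)<\infty$ exactly when $q>2$. All three possible behaviors occur.

(a) For $0\le q\le1$, convergence can fail. The value $q=0$ gives the regularized Burg entropy of [7, Example 4.2], one of the systems covered by the open question.

(b) For $1<q\le2$, all trajectories converge, but some have infinite length. Here $h$ is a Bregman function and $\theta_q''(s)\ge\theta_q''(1)/s$ on $(0,1]$, so $h\in\mathcal B_C$ by [7, Lemma 4.2]. Finite length therefore does not follow from the hypotheses of [7, Theorem 5.1] alone.

(c) For $q>2$, all trajectories satisfy (1.1). For system (b) with $f(x)=\sum_ix_i$, integration gives $\alpha x_i+\theta_q'(x_i)=-t+\text{const}$, whence $F(t)\sim n/(t\log^qt)$. As $q>2$ is arbitrary, the exponent $2$ of the logarithm in Theorem 4.1 cannot be raised.
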